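# A Sharp Threshold for Point-to-Point Optimality in Three-User Erasure Source-Broadcast with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider broadcasting a binary source to three users over independent erasure channels with causal feedback, where each user must recover a prescribed fraction of the source. Tan, Mahdaviani and Khisti gave sufficient conditions under which the latency can equal the point-to-point lower bound.

We give a binary linear scheme whose latency has a closed form for all erasure rates and demands, and never exceeds $5/4$ times that bound. This latency is optimal among systematic codes, which send their source symbols uncoded before coding over them.

We also prove a converse for arbitrary codes. If the user with the worst channel is a bottleneck, the point-to-point bound is achievable exactly when our scheme achieves it. In particular, and in contrast to the two-user case, the bound is not always achievable. As a consequence, we obtain an explicit necessary and sufficient condition on the erasure rates for the bound to be achievable under all demands.

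## I. Introduction

This paper concerns the three-user erasure source-broadcast problem of Tan, Mahdaviani and Khisti [1]. User $i$ has erasure rate $\epsilon_i$ and tolerates erasure distortion $d_i$. Served alone, it would need $w_i=(1-d_i)/(1-\epsilon_i)$ channel uses per source symbol, so every code needs latency at least $w^+=\max_i w_i$.

For two users with feedback, this bound is always achievable [2]. For three users, [1] gives three sufficient conditions:

- $w^-=\min_i w_i$ is at most a number $t^*$ obtained from a linear program [1, Theorem 2];
- three particular queues remain nonempty, in which case $w^+$ is achievable for all distortions [1, Theorem 3];
- an inequality holds for the Markov rewards process of a chaining algorithm [1, Theorem 4].

The only outer bound in [1] is $w^+$, and we know of no later improvement of these results.

In this work, we replace the first two conditions by sharp ones and give a latency formula valid for all parameters. Assume independent erasures with $\epsilon_1\le\epsilon_2\le\epsilon_3<1$, and set

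$$
w^\sharp=\frac12\left(\frac{1-d_1}{1-\epsilon_1\epsilon_3}+\frac{1-d_2}{1-\epsilon_2\epsilon_3}+\frac{1-d_3}{1-\epsilon_3}-\frac1{1-\epsilon_1\epsilon_2\epsilon_3}\right). \tag{1}
$$

We prove the following.

1. The latency $\max(w^+,w^\sharp)$ is always achievable, and it is at most $\frac54w^+$ (Theorem 1).
2. If $w_3=w^+$, then $w^+$ is achievable, by any code, if and only if $w^\sharp\le w^+$ (Theorem 2).
3. Among systematic codes, $\max(w^+,w^\sharp)$ is the minimum latency for all distortions (Theorem 3).
4. The threshold $t^*$ can be replaced by an explicit, best possible constant $\tau$. The latency $w^+$ is achievable for all distortions if and only if $\tau\ge 1/(1-\epsilon_1)$ (Theorem 4).

We do not determine the minimum latency over unrestricted codes when $w^\sharp>w^+$.

Our scheme opens with the uncoded phase of [1], [2]. It then tracks subspaces instead of queues, as in the online codes of Sundararajan, Shah and Médard [3]. Superimposing a coded layer on a repeated symbol also appears in [2, Section IV]. The new ingredients are a rule that serves all three users except in one configuration, and a conservation identity that limits the cost of that configuration.

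Durvy, Fragouli and Thiran [4] showed by example that three users cannot always be guaranteed a newly decoded symbol at every reception (see also [3]). This does not exclude codes that decode late or waste a vanishing fraction of the slots. To handle such codes, we use a degraded copy of the source as an auxiliary variable. This device goes back to Ozarow [5] and was used for source-broadcast by Reznic, Feder and Zamir [6]. Our additional step is to resample the channel inputs that the weakest user misses, and then compare Bhattacharyya parameters of individual source bits.

## II. System Model

We use the model of [1]. The source $S=(S_1,\dots,S_N)$ is uniform on $\{0,1\}^N$. In slot $t\in[W]$ the transmitter sends a bit $X_t$. User $i$ receives it if $Z_i(t)=0$ and sees an erasure otherwise. The variables $Z_i(t)\sim\operatorname{Bern}(\epsilon_i)$ are independent of each other and of $S$, and $0\le\epsilon_1\le\epsilon_2\le\epsilon_3<1$.

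We write $Z$ for the whole erasure pattern, $Y_i$ for the output of user $i$, and $Y_U=(Y_i)_{i\in U}$. A superscript $t$ denotes restriction to the first $t$ slots.

**Definition 1.** A *code* consists of encoders $X_t=f_t(S,Z^{t-1})$ and three decoders. From $(Y_i,Z)$, decoder $i$ outputs a set $A_i\subseteq[N]$ together with the correct value of $S_j$ for every $j\in A_i$. Its distortion is $1-\mathbb E|A_i|/N$.

**Definition 2.** A latency $w$ is *achievable* for $(d_1,d_2,d_3)\in[0,1]^3$ if, for every $\delta>0$ and all large $N$, some code with $W=\lfloor wN\rfloor$ has distortions at most $d_i+\delta$.

An overhead of $o(N)$ slots is harmless, because it can be absorbed by leaving $o(N)$ source symbols unsent. For the same reason, the infimum of the achievable latencies is achievable.

**Definition 3.** A code is *systematic* if there is a stopping time $T_0\le W$ of the erasure process with two properties. Each slot up to $T_0$ carries the first source symbol that no user has yet received. Each later input is an arbitrary function of the past erasures and of the symbols that some user received by time $T_0$.

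For a set $U$ of users, let $p_U=1-\prod_{i\in U}\epsilon_i$. We abbreviate $p_{\{1,3\}}$ as $p_{13}$, and similarly for other subscripts. Put $r_i=1-d_i$, so that $w_i=r_i/p_i$, and define

$$
\gamma=\frac{p_1}{p_{13}}+\frac{p_2}{p_{23}}-1,\qquad \tau=\frac1{\gamma\,p_{123}}. \tag{2}
$$

For $i=1,2$ we have $p_i\le p_{i3}<2p_i$, so $0<\gamma\le1$.

We use two standard facts. Logarithms are binary, and $h$ is the binary entropy function. If $(S,G)$ is independent of $Z$, the chain rule gives

$$
H(Y_U\mid G,Z)=p_U\sum_{t=1}^W H(X_t\mid Y_U^{t-1},G,Z^{t-1}). \tag{3}
$$

Since the source bits are independent, for every pattern $z$ and every $D\subseteq[N]$,

$$
I(S_D;Y_i\mid Z=z)\ge\sum_{j\in D}I(S_j;Y_i\mid Z=z)\ge \mathbb E\big[|A_i\cap D|\,\big|\,Z=z\big]. \tag{4}
$$

Together these give $\mathbb E|A_i|\le p_iW$, and hence the outer bound $w^+$.

### A. Organization of Paper

Section III describes the scheme. Section IV analyzes it and proves the outer bounds, with supporting lemmas deferred to the Appendix. Section V makes a numerical comparison with [1].

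## III. Coding for Three Users

Fix $w\ge\max(w^+,w^\sharp)$ and let $\mathbb V=\mathbb F_2^N$. In slot $t$ we send $X_t=\langle x_t,S\rangle$, where $x_t\in\mathbb V$ depends only on $Z^{t-1}$ and is therefore known to every user.

Let $V_i$ be the span of the vectors that user $i$ has received so far, and let $V_U=\sum_{i\in U}V_i$. A subspace is *coordinate* if it is spanned by unit vectors. The scheme keeps $V_2$, $V_{13}$ and $V_{23}$ coordinate, as Lemma 1 verifies.

A vector $x$ *serves user 1* if $x\notin V_1$. For $i=2,3$, it *serves user $i$* if $x\in e+V_i$ for some unit vector $e\notin V_i$. Thus users 2 and 3 decode a new symbol from each serving vector they receive, while user 1 collects independent equations.

User 1 is *finished* if $\dim V_1\ge N-1$. User $i\in\{2,3\}$ is finished if $V_i=\mathbb V$.

The main part of the scheme consists of the three phases below. It stops after $\lfloor wN\rfloor$ slots unless it halts earlier.

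### A. Phase I: Uncoded Transmissions

While $V_{123}\ne\mathbb V$, send the first unit vector outside $V_{123}$.

### B. Phase II: Coding with Skips

This phase runs while $V_{123}=\mathbb V$ and $V_{13}\ne\mathbb V$. The coordinate spaces $V_2$ and $V_{13}$ sum to $\mathbb V$, so each unit vector lies in at least one of them. Choose a unit vector $a\notin V_{13}$. Then $a\in V_2$.

- **II-a.** If $V_2=\mathbb V$, send $a$.
- **II-b.** If $V_3\not\subseteq V_2$, choose a unit vector $e\in V_{23}\setminus V_2$ and a vector $c\in V_3\cap(e+V_2)$. Send $a+c$.

In the remaining cases $V_3\subseteq V_2\neq\mathbb V$. Choose a unit vector $b\notin V_2=V_{23}$. Then $b\in V_{13}$.

- **II-c.** If $V_3\not\subseteq V_1$, choose $c\in V_3$ with $b+c\notin V_1$. Send $b+c$.
- **II-d.** If $V_3\subseteq V_1$, call the slot *blocked*. Choose a user $i$ that has been skipped fewer than $(w-w_i)N$ times, and *skip* it. To skip user 1, 2 or 3, send $b$, $a$ or $a+b$, respectively. If there is no such user, halt the main part.

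### C. Phase III: Coding without Skips

Once $V_{13}=\mathbb V$, form a candidate set $\mathcal C$ as follows.

- **III-a.** If $V_3\subseteq V_2$, let $\mathcal C=e+V_3$. Here $e$ is a unit vector outside $V_2$ if one exists, otherwise a unit vector outside $V_3$ if one exists, and otherwise zero.
- **III-b.** If neither of $V_2,V_3$ contains the other, let $\mathcal C$ be the set of vectors in $V_{23}$ that serve both users 2 and 3.
- **III-c.** If $V_2\subsetneq V_3$, let $\mathcal C$ be the set of vectors in $V_3$ that serve user 2.

Send a member of $\mathcal C$, chosen outside $V_1$ whenever possible.

### D. Termination

After the main part, use $\lceil N^{3/4}\rceil$ further slots. In each, send a vector of $V_{13}\setminus V_1$, or zero if there is none. The resulting code is linear and systematic.

## IV. Analysis

We first analyze the scheme, then prove two outer bounds, and finally derive the threshold.

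### A. Analysis of the Coding Scheme of Section III

**Lemma 1.** *The spaces $V_2,V_{13},V_{23}$ are always coordinate. Every slot of the main part serves every unfinished user, apart from the skipped user in a blocked slot and user 3 in a slot of type III-c.*

*Proof.* We use induction on time. The claims are clear in Phase I. For Phase II, the table lists the transmitted vector modulo each space. Every listed unit vector lies outside the space heading its column.

| Case | Vector | mod $V_{13}$ | mod $V_{23}$ | mod $V_2$ | mod $V_3$ |
|---|---|---|---|---|---|
| II-a, or skip 2 | $a$ | $a$ | $0$ | $0$ | $a$ |
| II-b | $a+c$ | $a$ | $0$ | $e$ | $a$ |
| II-c | $b+c$ | $0$ | $b$ | $b$ | $b$ |
| skip 1 | $b$ | $0$ | $b$ | $b$ | $b$ |
| skip 3 | $a+b$ | $a$ | $b$ | $b$ | $a+b$ |

A vector outside $V_{13}$ serves user 1, and so does the vector chosen in II-c. This proves both claims in Phase II.

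In Phase III, each candidate is congruent to a unit vector or zero modulo $V_2$, and likewise modulo $V_{23}$. By construction it serves users 2 and 3 as claimed. It remains to show that $\mathcal C$ is nonempty, and that $\mathcal C\not\subseteq V_1$ when $\dim V_1\le N-2$.

In III-a, the span of $\mathcal C$ contains $V_3$. In III-c, the space $V_3=V_{23}$ is coordinate, and $\mathcal C$ is the union of the cosets $e+V_2$ over unit vectors $e\in V_3\setminus V_2$. Hence $\mathcal C$ is nonempty and spans $V_3$. In both cases $V_1+\operatorname{span}\mathcal C=\mathbb V$.

In III-b, the natural map
$$V_{23}\to (V_{23}/V_2)\times(V_{23}/V_3)$$
is onto. The set $\mathcal C$ is the preimage of $P_2\times P_3$, where $P_i$ consists of the classes of the unit vectors in $V_{23}\setminus V_i$. Each $P_i$ is nonempty and spans $V_{23}/V_i$.

Adjoin to $P_2\times P_3$ a single vector $(u_0,0)$ with $u_0\in P_2$. The resulting span contains $(0,v)$ for all $v\in P_3$, and hence $(u,0)$ for all $u\in P_2$. So $\operatorname{span}\mathcal C$ has codimension at most one in $V_{23}$. Since $V_{123}=\mathbb V$, we get $\dim(V_1+\operatorname{span}\mathcal C)\ge N-1$, as required. ∎

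Let $n_U(t)$ count the slots up to $t$ whose vector was outside $V_U$ when it was sent. Let $\sigma_i(t)$ count the skips of user $i$. In Phase I each vector is outside $V_{13}$, $V_{23}$ and $V_{123}$. In Phase II, the table shows that it is outside exactly one of $V_{13},V_{23}$, except that it is outside both when user 3 is skipped. In Phase III it lies in $V_{13}$. Throughout the main part, therefore,

$$
n_{13}(t)+n_{23}(t)\le t+n_{123}(t)+\sigma_3(t),\quad\text{with equality before Phase III.} \tag{5}
$$

**Lemma 2.** *Let $w\ge\max(w^+,w^\sharp)$, and suppose that $r_1=1$ or $w=w^\sharp$. With probability tending to one, each user $i$ decodes at least $r_iN-O(N^{2/3})$ source symbols.*

*Proof.* Write $\approx$ and $\lesssim$ for relations that hold up to $O(N^{2/3})$. For each $U$, the process $\dim V_U(t)-p_Un_U(t)$ is a martingale with increments bounded by one. So is the number of serving vectors received by user $i$ minus $p_i$ times the number sent. By the Azuma–Hoeffding inequality and a union bound, all these martingales stay within $N^{2/3}$ of zero with probability tending to one. We work on this event. Let $T$ be the length of the main part.

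*Step 1: $T\approx wN$.* Suppose the scheme halts, and put $L=wN-T\ge0$. Then Phase I is complete, neither Phase III nor II-a has occurred, and $\sigma_i(T)\approx(w-w_i)N$ for all $i$. For $i=1,2$ we have $V_{i3}=V_i$ and $n_i(T)=T-\sigma_i(T)$. Hence

$$
p_{i3}\,n_{i3}(T)\approx\dim V_i\approx r_iN-p_iL .
$$

Also $n_{123}(T)\approx N/p_{123}$. The equality in (5) becomes

$$
\Big(\frac{r_1}{p_{13}}+\frac{r_2}{p_{23}}\Big)N-(\gamma+1)L\approx wN-L+\frac N{p_{123}}+(w-w_3)N .
$$

That is, $\gamma L\approx2(w^\sharp-w)N\le0$. Since $\gamma>0$, we obtain $L\approx0$.

*Step 2: slots of type III-c are rare.* Suppose there are $k\ge1$ of them, the last at time $t_1$. Let $t_0$ be the last slot that skips user 2, or $0$ if there is none. Then $t_0$ precedes Phase III, and

$$
\dim V_2(t_0)\ge\dim V_3(t_0)-1,\qquad \dim V_2(t_1)\le\dim V_3(t_1).
$$

User 2 is unfinished before slot $t_1$, so every slot in $(t_0,t_1]$ serves it. At least $k$ of these slots carry a vector of $V_3$. Consequently

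$$
p_2(t_1-t_0)-p_3(t_1-t_0-k)\lesssim 0 .
$$

Since $p_2\ge p_3>0$, this gives $k\approx0$.

By Lemma 1 and Steps 1 and 2, each user $i$ either finishes or is served in at least $w_iN-O(N^{2/3})$ slots. This proves the lemma for users 2 and 3. It also gives $r_1N\lesssim\dim V_1(T)$.

*Step 3: user 1 decodes.* We claim that $\dim V_{13}(T)\lesssim r_1N$. This is trivial if $r_1=1$. If $w=w^\sharp$, then (5) gives

$$
\frac{\dim V_{13}(T)}{p_{13}}+\frac{\dim V_{23}(T)}{p_{23}}\lesssim\Big(2w-w_3+\frac1{p_{123}}\Big)N=\Big(\frac{r_1}{p_{13}}+\frac{r_2}{p_{23}}\Big)N ,
$$

and the claim follows from $r_2N\lesssim\dim V_{23}(T)$.

Thus $V_1$ has codimension $O(N^{2/3})$ in $V_{13}$ at time $T$. Termination leaves $V_{13}$ unchanged and makes $V_1=V_{13}$ with probability tending to one. This space is coordinate, so user 1 decodes $\dim V_{13}$ symbols. ∎

**Theorem 1.** *For every $(d_1,d_2,d_3)$, the latency $\max(w^+,w^\sharp)$ is achievable by systematic binary linear codes. Moreover, $\max(w^+,w^\sharp)\le\frac54w^+$.*

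*Proof.* Let $w=\max(w^+,w^\sharp)$. We may assume that some $r_i$ is positive. Define

$$
\lambda=\max\Big\{r_1,\ r_2,\ r_3,\ p_{123}\Big(\frac{r_1}{p_{13}}+\frac{r_2}{p_{23}}+\frac{r_3}{p_3}-2w\Big)\Big\}\in(0,1].
$$

Coding only the first $\lfloor\lambda N\rfloor$ symbols replaces $(w,r_1,r_2,r_3)$ by $(w,r_1,r_2,r_3)/\lambda$. The new parameters still satisfy $r_i\le1$ and $w\ge\max(w^+,w^\sharp)$. In addition, either $w=w^\sharp$ or some $r_i=1$.

In the second case $p_1w\ge p_iw\ge1$. We may then increase $r_1$, keeping $w\ge\max(w^+,w^\sharp)$, until $r_1=1$ or $w=w^\sharp$. In either case Lemma 2 now gives achievability.

Finally, $p_{123}\le p_{13}+p_2\le2p_{13}$, so $1/p_{123}\ge r_1/(2p_{13})$. Hence $2w^\sharp\le\frac12w_1+w_2+w_3\le\frac52w^+$. ∎

### B. Outer Bounds

The first outer bound places no restriction on the code.

**Theorem 2.** *Suppose $w_3=w^+$. Then $w^+$ is achievable if and only if $w^\sharp\le w^+$, that is,*

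$$
\frac{1-d_1}{1-\epsilon_1\epsilon_3}+\frac{1-d_2}{1-\epsilon_2\epsilon_3}\le\frac{1-d_3}{1-\epsilon_3}+\frac1{1-\epsilon_1\epsilon_2\epsilon_3}. \tag{6}
$$

*Proof.* Sufficiency follows from Theorem 1. For necessity we may assume $w^+>0$. Given any code, set

$$
\omega=W/N,\qquad \rho_i=\mathbb E|A_i|/N,\qquad \Delta=p_3\omega-\rho_3\ge0 .
$$

For $0<\eta<\min(1,p_3\omega)$, put

$$
\zeta=\eta+2\sqrt{\omega\,h\big(\eta/(2p_3\omega)\big)}.
$$

The Appendix defines numbers $\beta_3,\beta_{13},\beta_{23}$. Lemmas 4, 5 and 6 there show, respectively, that

$$
\frac{\beta_{13}}{p_{13}}+\frac{\beta_{23}}{p_{23}}\le\frac{\beta_3}{p_3}+\frac1{p_{123}},\qquad \beta_3\le\rho_3+\frac\Delta\eta,\qquad \beta_{i3}\ge\rho_i-\zeta\quad(i=1,2).
$$

Every code therefore satisfies

$$
\frac{\rho_1-\zeta}{p_{13}}+\frac{\rho_2-\zeta}{p_{23}}\le\frac{\rho_3+\Delta/\eta}{p_3}+\frac1{p_{123}}. \tag{7}
$$

If $w_3$ is achievable, there are codes with $W=\lfloor w_3N\rfloor$ and $\rho_i\ge r_i-\delta$. These codes have $\rho_3\le r_3$ and $\Delta\le\delta$. In (7), let $N\to\infty$, then $\delta\to0$, and finally $\eta\to0$. The result is (6). ∎

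For systematic codes, the assumption $w_3=w^+$ can be dropped and the exact latency determined.

**Theorem 3.** *For every $(d_1,d_2,d_3)$, the minimum latency achievable by systematic codes, linear or not, is $\max(w^+,w^\sharp)$.*

*Proof.* By Theorem 1, only the lower bound $w^\sharp$ needs proof. Let $D_3$ index the symbols that user 3 receives up to time $T_0$. For $i=1,2$, let $D_i$ index those that user $i$ receives up to $T_0$ and user 3 does not.

Given $Z$, the symbols outside these three sets are independent of $Y_3$. Hence $A_3\subseteq D_1\cup D_2\cup D_3$. Since $T_0$ is a stopping time, $\mathbb E|D_3|=p_3\mathbb ET_0$ and $p_{123}\mathbb ET_0\le N$. Therefore

$$
\mathbb E|A_3\cap D_1|+\mathbb E|A_3\cap D_2|\ge\mathbb E|A_3|-\frac{p_3N}{p_{123}}. \tag{8}
$$

Fix $i\in\{1,2\}$. For a history $z^{t-1}$, let $g_t=0$ if $t\le T_0$, and otherwise let

$$
g_t=I(S_{D_i};X_t\mid Y_3^{t-1},Z^{t-1}=z^{t-1}).
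$$

After time $T_0$, user $i$ knows $S_{D_i}$. So in every slot,

$$
H(X_t\mid Y_{i3}^{t-1},Z^{t-1}=z^{t-1})\le1-g_t. \tag{9}
$$

For fixed $z$, the first $T_0$ outputs of user 3 are independent of $S_{D_i}$. The chain rule then gives
$$I(S_{D_i};Y_3\mid Z=z)=\sum_{t:\,z_3(t)=0}g_t .$$
Averaging over $z$ and using (4), we get $p_3\sum_t\mathbb Eg_t\ge\mathbb E|A_3\cap D_i|$. With (3), (4) and (9), this yields

$$
\frac{\mathbb E|A_i|}{p_{i3}}\le\frac{H(Y_{i3}\mid Z)}{p_{i3}}\le W-\frac{\mathbb E|A_3\cap D_i|}{p_3}.
$$

Adding these inequalities for $i=1,2$ and applying (8) gives

$$
\frac{\mathbb E|A_1|}{p_{13}}+\frac{\mathbb E|A_2|}{p_{23}}+\frac{\mathbb E|A_3|}{p_3}\le2W+\frac N{p_{123}}.
$$

Dividing by $N$ and letting $\delta\to0$ in Definition 2 gives $w\ge w^\sharp$. ∎

### C. Operational Significance of Theorems 1 and 2

We can now give the sharp forms of [1, Theorems 2 and 3]. Every distortion triple has $w^-\le w_1\le1/p_1$, so only thresholds up to $1/p_1$ are relevant.

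**Theorem 4.** *Let $\tau$ be given by (2). The following statements hold with no restriction on the code.*

1. *If $w^-\le\tau$, then $w^+$ is achievable.*
2. *If $\tau<w\le1/p_1$, then the distortions $d_i=1-p_iw$ have $w^-=w^+=w$, and their minimum latency is strictly greater than $w$.*
3. *The latency $w^+$ is achievable for every $(d_1,d_2,d_3)$ if and only if $\tau\ge1/p_1$, that is,*

$$
\frac{1-\epsilon_1}{1-\epsilon_1\epsilon_3}+\frac{1-\epsilon_2}{1-\epsilon_2\epsilon_3}\le1+\frac{1-\epsilon_1}{1-\epsilon_1\epsilon_2\epsilon_3}. \tag{10}
$$

*Proof.* We have

$$
2w^\sharp=\frac{p_1}{p_{13}}w_1+\frac{p_2}{p_{23}}w_2+w_3-\gamma\tau .
$$

The three coefficients lie in $(0,1]$ and sum to $\gamma+2$. At most two of the $w_i$ exceed $w^-$. Hence

$$
2w^\sharp\le(\gamma+2)w^-+2(w^+-w^-)-\gamma\tau=2w^++\gamma(w^--\tau),
$$

with equality when all $w_i$ are equal. Part 1 now follows from Theorem 1, and part 2 from Theorem 2. Part 3 follows from parts 1 and 2, because $w^-\le1/p_1$. ∎

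Two questions about unrestricted codes remain open. If $w^\sharp>w^+=w_3$, we have shown that the minimum latency lies in $(w^+,w^\sharp]$, but we have not identified it. If $w^\sharp>w^+>w_3$, we have not decided in general whether $w^+$ is achievable. By Theorem 3, any improvement on $w^\sharp$ in either case requires a non-systematic code.

## V. Numerical Comparison

We take $\epsilon_1=0.3$ and $\epsilon_2=0.4$, as in the simulations of [1], so that $1/p_1\approx1.429$.

| $\epsilon_3$ | 0.75 | 0.85 | 0.90 | 0.95 |
|---|---|---|---|---|
| $t^*$ of [1] | 1.396 | 1.285 | 1.234 | 1.184 |
| $\tau$ | 1.445 | 1.312 | 1.251 | 1.192 |

At $\epsilon_3=0.75$, condition (10) holds, so $w^+$ is achievable for all distortions. Here the linear program of [1] empties the queues $Q_1$ and $Q_2$, so [1, Theorem 3] does not apply.

In the other three columns, (10) fails. For example, at $\epsilon_3=0.9$ the distortions $(0.02,0.16,0.86)$ give $w_1=w_2=w_3=1.4$. No code achieves this latency, while our scheme achieves $w^\sharp\approx1.467$.

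Finally, take $d_i=\epsilon_i^2$ and $\epsilon_3\ge0.7$. Then $w_i=1+\epsilon_i$, and $2w^\sharp\le w_1+w_2+w_3-1\le2w_3$. So $w^+$ is achievable, which [1] observed by simulation for $0.85\le\epsilon_3\le0.95$.

## Appendix: Supporting Lemmas for Theorem 2

Fix a code, and let $\omega,\rho_i,\Delta,\eta,\zeta$ be as in the proof of Theorem 2. We use the standard bounds

$$
4\pi(1-\pi)\le h(\pi)\le2\sqrt{\pi(1-\pi)},\qquad 0\le\pi\le1. \tag{11}
$$

The Bhattacharyya parameter of $S_j$ given an observation $G$ (see, e.g., [7]) is

$$
B(S_j\mid G)=2\,\mathbb E\sqrt{\Pr(S_j=0\mid G)\Pr(S_j=1\mid G)} .
$$

By concavity, it cannot increase when more is observed. By (11), it is at least $H(S_j\mid G)$.

Let $m=\lceil(1-\eta)N\rceil$, so that $N-m\le\eta N\le N-m+1$. Let $K$ be a uniformly random $m$-subset of $[N]$, independent of $(S,Z)$, and put $R=(K,S_K)$. Define

$$
q_t(x\mid R,y^{t-1},z^{t-1})=\Pr(X_t=x\mid R,\,Y_3^{t-1}=y^{t-1},\,Z^{t-1}=z^{t-1}),
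$$

choosing an arbitrary distribution on histories of probability zero.

We now resample the inputs that user 3 misses. If $Z_3(t)=0$, let $\tilde X_t=X_t$. Otherwise draw $\tilde X_t$ from $q_t(\cdot\mid R,Y_3^{t-1},Z^{t-1})$ with fresh randomness. Let $\Xi=(X_t\oplus\tilde X_t)_{t\le W}$.

**Lemma 3.** *Given $R$, the pair $(Z,\tilde X)$ has law*

$$
\Pr(Z=z)\prod_{t=1}^W q_t(\tilde x_t\mid R,y^{t-1},z^{t-1}), \tag{12}
$$

*where $y$ is $\tilde x$ with the slots missed by user 3 erased. Moreover, $H(\Xi)\le W\,h\big(\eta/(2p_3\omega)\big)$.*

*Proof.* The erasures in slot $t$ are independent of $(S,K,Z^{t-1})$. By the chain rule, the law of $(Z,Y_3)$ given $R$ is therefore (12) with the product restricted to the slots that user 3 receives. Resampling supplies the remaining factors.

Put $\pi_t=q_t(1\mid R,Y_3^{t-1},Z^{t-1})$. By (11) and (3),

$$
\sum_t\Pr(\Xi_t=1)\le\sum_t\mathbb E[2\pi_t(1-\pi_t)]\le\frac12\sum_t\mathbb E\,h(\pi_t)=\frac{H(Y_3\mid R,Z)}{2p_3}\le\frac{\eta N}{2p_3}.
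$$

The last step uses $H(Y_3\mid R,Z)\le H(S\mid R)=N-m$. The entropy bound follows from subadditivity, concavity of $h$, and $\eta/(2p_3\omega)<1/2$. ∎

For $U\in\{3,13,23,123\}$, let $\mathcal R_U$ be the set of slots received by some member of $U$, and let
$$O_U=\big(Z,(\tilde X_t)_{t\in\mathcal R_U}\big).$$
In particular, $O_3$ is equivalent to $(Z,Y_3)$. Define

$$
\beta_U=\frac1N\,\mathbb E_K\sum_{j\in K}\Big(1-B(S_j\mid S_{K\setminus\{j\}},O_U)\Big),
$$

where each $B$ is computed with $K$ fixed.

**Lemma 4.** $\displaystyle\frac{\beta_{13}}{p_{13}}+\frac{\beta_{23}}{p_{23}}\le\frac{\beta_3}{p_3}+\frac1{p_{123}}.$

*Proof.* Fix $K$, an index $j\in K$, and the value of $S_{K\setminus\{j\}}$. Let $q_t^0,q_t^1$ be the kernels in (12) for $S_j=0,1$, and let $P_0,P_1$ be the resulting laws. The bit $S_j$ is still uniform, so its Bhattacharyya parameter given $O_U$ is

$$
b_U=\sum_o\sqrt{P_0(O_U=o)\,P_1(O_U=o)} .
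$$

Define

$$
\alpha_t=\sum_{x\in\{0,1\}}\sqrt{q_t^0(x)q_t^1(x)}\in[0,1],\qquad \bar q_t(x)=\frac{\sqrt{q_t^0(x)q_t^1(x)}}{\alpha_t},
$$

with $\bar q_t$ uniform if $\alpha_t=0$. Both depend on the history only through $(y^{t-1},z^{t-1})$. Let $\bar P$ be the law (12) with kernels $\bar q_t$, and let $\bar{\mathbb E}$ be its expectation. Put

$$
\Pi_U(t)=\prod_{s\le t,\ s\in\mathcal R_U}\alpha_s .
$$

Because $3\in U$, the inputs outside $\mathcal R_U$ do not enter any history. They can therefore be summed out of (12), under each of $P_0$, $P_1$ and $\bar P$. This gives

$$
\sqrt{P_0(O_U=o)P_1(O_U=o)}=\bar P(O_U=o)\,\Pi_U(W),
$$

and so $b_U=\bar{\mathbb E}\,\Pi_U(W)$.

Under $\bar P$, the event $t\in\mathcal R_U$ has probability $p_U$ and is independent of the past. Telescoping $\Pi_U$ therefore gives

$$
\frac{1-b_U}{p_U}=\sum_{t=1}^W\bar{\mathbb E}\big[(1-\alpha_t)\,\Pi_U(t-1)\big]. \tag{13}
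$$

At any time, consider the slots missed so far by user 3. Let $u$, $v$ and $g$ be the products of $\alpha_s$ over those received by user 1 only, by user 2 only, and by both, respectively. Then $\Pi_{13}=\Pi_3gu$, $\Pi_{23}=\Pi_3gv$ and $\Pi_{123}=\Pi_3guv$. Hence

$$
\Pi_3+\Pi_{123}-\Pi_{13}-\Pi_{23}=\Pi_3\big[1-g+g(1-u)(1-v)\big]\ge0 .
$$

By (13) and $b_{123}\ge0$,

$$
\frac{1-b_{13}}{p_{13}}+\frac{1-b_{23}}{p_{23}}\le\frac{1-b_3}{p_3}+\frac1{p_{123}} .
$$

Average over $S_{K\setminus\{j\}}$, sum over the $m\le N$ indices $j\in K$, average over $K$, and divide by $N$. ∎

**Lemma 5.** $\beta_3\le\rho_3+\Delta/\eta$.

*Proof.* We use the subset averaging of Han [8]. For $1\le k\le N$, let $\iota_k$ be the average of

$$
I(S_j;Y_3\mid S_J,Z)=1-H(S_j\mid S_J,Y_3,Z)
$$

over all sets $J$ of size $k-1$ and all $j\notin J$. Conditioning reduces entropy, so $\iota_k$ is nondecreasing in $k$. By (4), $\iota_1\ge\rho_3$. Averaging the chain rule over all orderings of the source gives

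$$
\sum_{k=1}^N\iota_k=I(S;Y_3\mid Z)\le p_3W=(\rho_3+\Delta)N .
$$

Hence $(N-m+1)(\iota_m-\rho_3)\le\Delta N$, and so $\iota_m\le\rho_3+\Delta/\eta$. Since $B\ge H$, we also have $\beta_3\le(m/N)\,\iota_m\le\iota_m$. ∎

**Lemma 6.** *For $i=1,2$, we have $\beta_{i3}\ge\rho_i-\zeta$.*

*Proof.* Fix $K$. For $j\in K$, let

$$
G_j=(O_{i3},S_{K\cap[j-1]}),\qquad I_j=I(S_j;\Xi\mid G_j).
$$

Let $\theta_j$ be the probability that the posterior given $G_j$ assigns to the true value of $S_j$.

The pair $(O_{i3},\Xi)$ determines $(Y_i,Z)$. So on the event $j\in A_i$, the posterior of $S_j$ given $(G_j,\Xi)$ is a point mass. Its divergence from the posterior given $G_j$ is then $\log(1/\theta_j)\ge1-\theta_j$. Elsewhere this divergence is nonnegative, and its expectation is $I_j$. Thus

$$
\mathbb E\big[(1-\theta_j)\mathbf 1\{j\in A_i\}\big]\le I_j .
$$

Splitting according to whether $j\in A_i$ and applying Jensen's inequality,

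$$
B(S_j\mid S_{K\setminus\{j\}},O_{i3})\le B(S_j\mid G_j)=2\,\mathbb E\sqrt{\theta_j(1-\theta_j)}\le\Pr(j\notin A_i)+2\sqrt{I_j}.
$$

The chain rule gives $\mathbb E_K\sum_{j\in K}I_j\le H(\Xi\mid K)\le H(\Xi)$. Since $A_i$ is independent of $K$, we also have $\sum_{j\in K}\Pr(j\in A_i)\ge(\rho_i-\eta)N$. By the Cauchy–Schwarz inequality and Lemma 3,

$$
\beta_{i3}\ge\rho_i-\eta-2\sqrt{H(\Xi)/N}\ge\rho_i-\zeta . \qquad∎
$$
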